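# Near Bayes-Optimal Active Set Ordering for Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set ordering asks for the top-$k$ inputs of a blackbox function using few noisy evaluations. Under a Gaussian prior, the best strategy solves a dynamic program whose size is exponential in the horizon. We give a polynomial-time algorithm whose cumulative regret is within a polylogarithmic factor of that strategy's regret, at any fixed positive noise level. The guarantee holds for every finite domain, every prior mean and covariance, and every $k$. For Bayesian optimization ($k=1$), a one-step sampling rule with no tuning parameter suffices. For all $k$, polylogarithmically many batches compete with unrestricted adaptivity, even without noise. The proofs couple the blackbox function with a copy that is independent of the optimal strategy's observations.

## 1 Introduction

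When evaluations of a blackbox function are costly, one would like to learn only as much as the task requires. Nguyen et al. [16] proposed *active set ordering*, the estimation of the $k$ best inputs, as a task between *Bayesian optimization* (BO) and the estimation of the whole function. Their *mean prediction* (MP) algorithm has cumulative regret $\mathcal O(\sqrt{T\beta_T\gamma_T})$, where $\beta_T$ is a confidence parameter and $\gamma_T$ is the maximum information gain. This bound does not depend on $k$, and uncertainty sampling, which learns the whole function, satisfies it too. It leaves open whether an algorithm can collect the savings that ordering offers for the prior at hand.

Those savings are defined by the *Bayes-optimal* strategy, and existing guarantees mostly use other benchmarks. Minimax results concern the hardest function in a class [13, 14, 21]. Instance-dependent results compare against algorithms that must be correct on every function [6, 15]. Matching Bayesian bounds are known for particular priors, such as smooth ones in one dimension [19].

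Among methods aimed at the Bayes-optimal strategy itself, tree search has a cost exponential in the horizon [12]. The knowledge gradient [7] and stepwise uncertainty reduction [1] are known to be consistent, and Bayesian allocation rules for top-$k$ selection are developed in [8]. Approximation ratios are available for the expected reward with independent arms [10] and under adaptive submodularity [9]. Neither covers regret under a general Gaussian prior.

Our main contribution is an approximation guarantee with no structural assumption on the Gaussian prior. Let $R_T^*$ be the smallest expected cumulative regret of any strategy. Theorem 4.5 gives a polynomial-time algorithm with
$$\mathbb E R_T\le (1+\sigma_n^{-2})\,\mathrm{polylog}(n/\epsilon)\,R_T^*+4T\epsilon ,$$
where $n$ is the number of inputs, $\sigma_n^2$ is the noise variance, and $\epsilon\in(0,1)$ is arbitrary. To our knowledge, no such guarantee was known even for $k=1$. We first develop the tools and treat BO (Sec. 3), and then handle all $k$ (Sec. 4). In Sec. 5, we show that MP can be worse than the Bayes-optimal strategy by a factor $\Omega(T/\log T)$.

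## 2 Preliminaries and Problem Statement

### 2.1 Top-$k$ Set

Let $\mathcal X$ contain $n\ge2$ inputs and let $1\le k<n$. For an ordered pair $v=(x,x')$ and a function $g$, write $g(v)=g(x,x')\triangleq g(x')-g(x)$. For a set $S$ of $k$ inputs, let $\partial S\triangleq S\times S^c$. The regret of [16] is
$$r(S,f)\triangleq\max_{v\in\partial S}f(v)_+ ,$$
where $y_+=\max(y,0)$. A strategy predicts a $k$-set $S_t$ from its first $t-1$ evaluations. Its cumulative regret is $R_T\triangleq\sum_{t=1}^T r(S_t,f)$.

### 2.2 Gaussian Process

A *belief* is a Gaussian law $b=\mathcal N(\mu,\Sigma)$ on $\mathbb R^{\mathcal X}$ with $\Sigma_{xx}\le1$ for all $x$. The function $f$ is drawn from a known prior belief. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, so every posterior is a belief. When $\sigma_n>0$, let $\kappa\triangleq1+\sigma_n^{-2}$.

Let $\sigma(v)$ be the standard deviation of $f(v)$ under $b$. It is a pseudometric bounded by $2$. A *design* $A$ is a multiset of inputs. After evaluating $A$, the covariance and pseudometric become $\Sigma_A$ and $\sigma_A\le\sigma$, whatever values are observed.

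**Definition 2.1** (Bayes-optimal regret). The *risk* of a belief is $\mathcal R(b)\triangleq\min_{|S|=k}\mathbb E_b\,r(S,f)$. Let $\mathrm{OPT}_m(b)$ be the smallest expected regret of a prediction made after $m$ further adaptive evaluations. For the prior we write $\mathrm{OPT}_m$. Let $R_T^*$ be the minimum of $\mathbb ER_T$ over all strategies.

The sequence $\mathrm{OPT}_m$ is nonincreasing, and $R_T^*\ge\sum_{m=0}^{T-1}\mathrm{OPT}_m$. Data can always be ignored. Hence any posterior $b'$ obtained from $b$ satisfies
$$\mathbb E\,\mathcal R(b')\le\mathcal R(b),\qquad \mathbb E\,\mathrm{OPT}_m(b')\le \mathrm{OPT}_m(b).\tag{1}$$

Throughout, $C$ denotes absolute constants. Given $\epsilon\in(0,1)$, set
$$\ell\triangleq\lceil C_0\log(2n/\epsilon)\rceil,\qquad c\triangleq\ell^{-1/2},\qquad\zeta\triangleq e^{-\ell/8}.$$
The absolute constant $C_0$ is chosen last and is sufficiently large. In particular, $\ell^{100}\zeta\le\epsilon$. A maximum over an empty set is $0$. Running times count real arithmetic operations, standard function evaluations and Gaussian draws.

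## 3 From Pairwise Orderings to Bayesian Optimization: $k=1$

The three lemmas in this section hold for every $k$. We first apply them to BO, where they lead to a simple rule.

### 3.1 Regret

Call $v\in\partial S$ *contested* if $f(v)\ge-c\sigma(v)$, that is, if $S$ orders it wrongly or nearly so. Define
$$\omega(S,f,\sigma)\triangleq\max\{\sigma(v):v\in\partial S\text{ contested}\},\qquad \rho(S,f,\sigma)\triangleq\max_{v\in\partial S}\big(f(v)+c\sigma(v)\big)_+ .$$
A prediction with small regret cannot often have an uncertain contested pair (proof in Appendix A). This is a form of the anti-concentration of Gaussian maxima [5].

**Lemma 3.1.** *For every belief and every fixed $k$-set $S$,*
$$c\,\mathbb E\,\omega(S,f,\sigma)\le120\,\mathbb E\,r(S,f)+\zeta,\qquad \mathbb E\,\rho(S,f,\sigma)\le121\,\mathbb E\,r(S,f)+\zeta .$$

### 3.2 Prediction

We keep the prediction of [16], a set $S_\mu$ of $k$ inputs with the largest posterior means. It loses at most a factor of two (proof in Appendix B).

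**Lemma 3.2** (Mean prediction). *For every belief, $\mathbb E_b\,r(S_\mu,f)\le2\mathcal R(b)$.*

### 3.3 Sampling Strategy

An adaptive strategy correlates its design with $f$. The next lemma removes this correlation while nearly preserving every pair whose uncertainty the strategy hardly reduces (proof in Appendix C). Replaying a random path of an adaptive strategy on an independent instance is a device from stochastic probing [3, 11].

**Lemma 3.3** (Coupling). *Run any strategy for $m$ evaluations from a belief $b$. Let $H$ be its history and $A$ its design. There is a function $f'\sim b$, independent of $H$, such that for each fixed $\theta>0$, with probability at least $1-n^2e^{-\ell}$,*
$$|f(v)-f'(v)|\le\theta\sigma(v)+\frac{2\ell}{\theta}\big(\sigma(v)-\sigma_A(v)\big)\quad\text{for all pairs }v.\tag{2}$$

Now let $k=1$. Let $p(y)$ be the current posterior probability that $y$ is the maximizer, with ties broken in a fixed order. Choose a reference input $z$ and the sampling input $x_{\rm next}$ by
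$$z\in\arg\min_{z'\in\mathcal X}\sum_y p(y)\,\sigma(z',y),\qquad x_{\rm next}\in\arg\min_{x\in\mathcal X}\sum_y p(y)\,\sigma_{\{x\}}(z,y).\tag{3}$$
This is a stepwise uncertainty reduction rule [1]. It resembles variance reduction over potential maximizers [2] and over their differences [6], with posterior probabilities in place of a confidence set.

**Theorem 3.4.** *Let $k=1$ and $\sigma_n>0$. For every prior, every $m\ge1$ and every $t\ge C\kappa\ell^3m$, the mean prediction after $t$ evaluations chosen by (3) has expected regret at most $C\ell\,\mathrm{OPT}_m+\epsilon$. Consequently, for every $T$,*
$$\mathbb ER_T\le C\kappa\ell^4R_T^*+T\epsilon .$$

The proof is in Appendix D.

*Remark 3.5* (No tuning). Rule (3) does not use $m$, $T$ or $\epsilon$, so one run satisfies all of these bounds. The probabilities $p$ can be estimated from polynomially many posterior samples, because a total variation error $\eta$ perturbs each step of the recursion in Appendix D by $\mathcal O(\eta)$.

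## 4 Active Set Ordering: $k\ge1$

The proof for $k=1$ uses the fact that the value of any input is a lower bound on the maximum. The $k$-th largest value has no such property. We work instead with near ties at the boundary of the top-$k$ set.

### 4.1 Regret

Let $f_{(1)}\ge\dots\ge f_{(n)}$ be the sorted values of $f$. Define
$$\tau_f\triangleq\tfrac12(f_{(k)}+f_{(k+1)}),\qquad g_f\triangleq f_{(k)}-f_{(k+1)},\qquad\Delta_f(x)\triangleq|f(x)-\tau_f|+g_f/2,$$
$$\Phi(f,\sigma)\triangleq\max_{x,x'}\Big(\tfrac c3\sigma(x,x')-\Delta_f(x)-\Delta_f(x')\Big)_+ .$$
The quantity $\Phi$ does not depend on a prediction, yet it determines the risk up to logarithmic factors (proof in Appendix E).

**Lemma 4.1.** *For every $k$-set $S$, $\Phi(f,\sigma)\le\rho(S,f,\sigma)$. For every belief,*
$$\mathbb E\,\Phi(f,\sigma)\le121\,\mathcal R(b)+\zeta,\qquad \mathcal R(b)\le C\ell^2\,\mathbb E\,\Phi(f,\sigma)+\zeta .$$

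### 4.2 Prediction

The algorithm always reports the current mean prediction. For sampling, it works in *epochs* and freezes a reference prediction at the start of each one.

Let $b_0$ be the belief at that moment, with mean $\mu_0$, pseudometric $\sigma_0$ and expectation $\mathbb E_0$. Let $S_0\triangleq S_{\mu_0}$, and let $z$ minimize $\mu_0$ on $S_0$. With $\bar r\triangleq\mathbb E_0\,r(S_0,f)$, choose a scale $a$ such that
$$\max(\epsilon,\bar r)\le a\le\bar r+2\epsilon.\tag{4}$$
Define a resolution $h$, a radius $w$, a working set $W$ and a grid of levels $\mathcal G$ by
$$h\triangleq\ell^{-3}a,\quad w\triangleq\ell^6a,\quad W\triangleq\{x:\mathbb E_0|f(z,x)|\le w\},\quad \mathcal G\triangleq\{ih:i\in\mathbb Z,\ |i|\le\ell^{10}\}.$$
These usually capture the near ties of the whole epoch (proof in Appendix F).

**Lemma 4.2.** *There is an event $\mathcal E$, determined by $f$ and of $b_0$-probability at least $1-\ell^{-4}$, on which the following holds. If $\sigma\le\sigma_0$ and $\Phi(f,\sigma)>0$, then any pair attaining $\Phi(f,\sigma)$ lies in $W\times W$, and $|\tau_f-f(z)-s|\le h$ for some $s\in\mathcal G$.*

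### 4.3 Sampling Strategy

For each level $s\in\mathcal G$, let
$$\psi_s(f,\sigma)\triangleq\max_{x,x'\in W}\Big\{\tfrac c3\sigma(x,x')+\ell^{-9}\big(\sigma(z,x)+\sigma(z,x')\big)-|f(z,x)-s|-|f(z,x')-s|\Big\}.$$
The *score* of the epoch is
$$\Psi(f,\sigma)\triangleq\rho(S_0,f,\sigma)+\sum_{s\in\mathcal G}\psi_s(f,\sigma).$$
The terms $\psi_s$ track near ties at each possible position of the boundary. The term $\rho$ tracks rare but large errors of $S_0$. Every term is nondecreasing in $\sigma$.

**Algorithm 1** Batched Active Set Ordering

**Require:** a belief, $k$, $m$, $\epsilon$

1. **for** each of $\ell^2$ epochs **do**
2. &emsp;Construct $\Psi$ from the current belief.
3. &emsp;**for** each of $\ell^{48}$ batches **do**
4. &emsp;&emsp;With $b$ the current belief, select $A\in\arg\min_{|A|=m}\mathbb E_{f\sim b}\Psi(f,\sigma_A)$.
5. &emsp;&emsp;Evaluate $A$ and update the belief.
6. **return** $S_\mu$.

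**Lemma 4.3.** *There is an absolute constant $C_1$ with the following property. Suppose an epoch starts from $b_0$ with $\mathcal R(b_0)\ge C_1\ell^2\mathrm{OPT}_m(b_0)+\epsilon$. Then for some index $j$ determined at the start of the epoch, the belief $b_j$ after $j$ batches satisfies $\mathcal R(b_j)\le\mathcal R(b_0)/2$ with probability at least $5/8$.*

The proof is in Appendix G. Repeating epochs gives the following theorem (proof in Appendix H).

**Theorem 4.4.** *For every prior, every $k$, every $\sigma_n\ge0$ and every $m\ge1$, Algorithm 1 uses $\ell^{50}$ batches of $m$ evaluations and ends with expected risk at most*
$$C\ell^2\,\mathrm{OPT}_m+2\epsilon .$$
*The expected regret of its prediction is at most twice this bound.*

Line 4 has a convex relaxation. Rounding its solution and doubling $m$ yields our main result (proof in Appendix I).

**Theorem 4.5.** *Let $\sigma_n>0$. There is a randomized algorithm, running in time polynomial in $n$, $T$, $\kappa$ and $1/\epsilon$, such that for every prior and every $k$,*
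$$\mathbb ER_T\le\kappa\,\ell^{C}R_T^*+4T\epsilon .$$

*Remark 4.6* (The additive term). Since $R_T^*\ge\mathrm{OPT}_0$, any $\epsilon\le\mathrm{OPT}_0/T$ makes the guarantee purely multiplicative.

*Remark 4.7* (The cost of ordering). Fix $\sigma_n>0$ and let $n$ be polynomial in $T$. If any strategy attains a polynomial rate for a given prior and $k$, then our algorithm attains the same exponent, even when that exponent is not known. Simulating the algorithm on draws from the prior also estimates $R_T^*$ within the guarantee of Theorem 4.5. The cost of ordering can thus be approximated before any evaluation is made.

## 5 Comparison with MP

MP samples from the pair with the largest upper confidence bound on its regret. It therefore ignores inputs that are clearly suboptimal but informative. The following example is modeled on the revealing-action example of [18] (proof in Appendix J).

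**Proposition 5.1.** *For every $T\ge2$ and all confidence parameters $1\le\beta_1\le\dots\le\beta_T$, there is a prior with $n=3$, $k=1$ and $\sigma_n=1$ on which each of the four sampling rules of MP has $\mathbb ER_T\ge R_T^*\,T/(C\log T)$.*

This is almost the largest possible ratio. By Lemma 3.2 and (1), mean prediction with any sampling rule has $\mathbb ER_T\le2TR_T^*$.

## 6 Conclusion

Under every Gaussian prior, the Bayes-optimal regret of active set ordering can be approached in polynomial time, and planning far ahead gains only polylogarithmic factors at a fixed noise level. The results assume a finite domain and a correct prior. The exponents for general $k$ are large and unoptimized, so Algorithm 1 is a complexity result and not a practical method. It remains open whether a rule as simple as (3) works for all $k$, and which logarithmic losses are necessary.

## A Proof of Lemma 3.1

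We first record facts used in all the proofs. Call $f$ *regular* for a belief if $|f(v)-\mu(v)|\le\sqrt\ell\,\sigma(v)$ for every pair $v$. Regularity fails with probability at most $n^2e^{-\ell/2}$. Also, $\mathbb E\|f-\mu\|_\infty^2\le\ell/4$, which gives $\mathcal R(b)\le\mathbb E\,r(S_\mu,f)\le\sqrt\ell$.

By the Cauchy–Schwarz inequality, an event of probability at most $10n^2e^{-\ell/2}$ contributes at most $\zeta$ to the expectation of a variable with second moment at most $\ell^{100}$. This accounts for the additive terms $\zeta$ below. Finally, every Gaussian variable $Y$ satisfies
$$\max\big(|\mathbb EY|,\ \mathrm{sd}(Y)/2\big)\le\mathbb E|Y|\le|\mathbb EY|+\mathrm{sd}(Y).\tag{5}$$

Write $f=\mu+\xi$, and let $\xi'$ be an independent copy of $\xi$. Then $\tilde f\triangleq\mu+\sqrt{1-c^2}\,\xi+c\xi'$ has the same law as $f$. Suppose that $f$ is regular and that $\omega>0$ is attained at $v$. Since $1-\sqrt{1-c^2}\le c^2$ and $c^2\sqrt\ell=c$,
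$$\tilde f(v)\ge f(v)-c^2|\xi(v)|+c\xi'(v)\ge c\,\omega\,(Z-2),$$
where $Z=\xi'(v)/\sigma(v)$ is standard normal given $f$. As $\mathbb E(Z-2)_+\ge1/120$,
$$\mathbb E\,r(S,\tilde f)\ge\frac{c}{120}\,\mathbb E[\omega;\ f\text{ regular}].$$
This proves the first claim. The second follows from $\rho\le r+c\omega$. ∎

## B Proof of Lemma 3.2

For any $k$-sets $S,S'$ and any pseudometric $\sigma$, we claim that
$$\rho(S',f,\sigma)\le\rho(S,f,\sigma)+\max_{v\in(S'\setminus S)\times(S\setminus S')}\big(f(v)+c\sigma(v)\big)_+.\tag{6}$$
The function $f(v)+c\sigma(v)$ satisfies the triangle inequality. Take $(x,x')\in\partial S'$.

- If exactly one of $x,x'$ lies in $S$, the pair already appears on the right of (6).
- If both lie in $S$, there is some $y\in S'\setminus S$. Use the pairs $(x,y)$ and $(y,x')$.
- If neither lies in $S$, there is some $y\in S\setminus S'$. Use the pairs $(x,y)$ and $(y,x')$.

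In the last two cases, one pair appears in each term on the right. This proves (6). With $\sigma=0$, it is an inequality for $r$.

Let $S$ attain $\mathcal R(b)$, let $S'=S_\mu$, and let $\bar f=2\mu-f$. Each pair $v$ in the last maximum of (6) has $\mu(v)\le0$, and its reversal lies in $\partial S$. Hence $f(v)\le-\bar f(v)\le r(S,\bar f)$. It follows that $r(S_\mu,f)\le r(S,f)+r(S,\bar f)$, and $\bar f$ has the same law as $f$. ∎

## C Proof of Lemma 3.3

Let $\mu_H$ be the final posterior mean. Given $H$, draw $e\sim\mathcal N(0,\Sigma-\Sigma_A)$ independently of $f$, and set
$$f'\triangleq\mu+(f-\mu_H)+e.$$
Given $H$, the function $f-\mu_H$ has law $\mathcal N(0,\Sigma_A)$, so $f'$ has law $\mathcal N(\mu,\Sigma)$. Thus $f'\sim b$ is independent of $H$.

Fix $v$, and put $V=\sigma^2(v)-\sigma_A^2(v)$ and $D=f(v)-f'(v)=\mu_H(v)-\mu(v)-e(v)$. Each increment of the posterior mean at $v$ is conditionally a centered Gaussian whose variance is the drop in posterior variance. Given $H$, the variable $e(v)$ has variance $V$. Successive conditioning therefore gives
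$$\mathbb E\exp(\lambda D-\lambda^2V)=1\quad\text{for every fixed }\lambda>0.$$
By Markov's inequality, $D\le\lambda V+\ell/\lambda$ except with probability $e^{-\ell}$. If $\sigma(v)=0$, then $D=0$. Otherwise take $\lambda=\ell/(\theta\sigma(v))$ and use $V\le2\sigma(v)(\sigma(v)-\sigma_A(v))$. A union bound over ordered pairs covers both signs. ∎

## D Proof of Theorem 3.4

For a belief $b$, with $p$ and $z$ as in (3), define
$$U\triangleq\sum_yp(y)\sigma(z,y),\qquad\Gamma_m\triangleq\max_{|A|=m}\sum_yp(y)\big(\sigma(z,y)-\sigma_A(z,y)\big).$$

**Step 1: comparison with the optimal strategy.** Run an optimal $m$-step strategy from $b$, with design $A$ and prediction $\hat x$. Let $x'$ maximize the coupled function $f'$. Then $x'\sim p$ is independent of $H$. Since $f$ and $f'$ have the same law, (2) gives
$$\mathbb E[\max f-f(x')]=\mathbb E[f'(z,x')-f(z,x')]\le\theta U+2\ell\Gamma_m/\theta+\zeta .$$
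By the definition of $\rho$, we have $c\sigma_A(\hat x,x')\le\rho(\{\hat x\},f,\sigma_A)+\max f-f(x')$. Applying Lemma 3.1 to the final posterior yields
$$\mathbb E\,\sigma_A(\hat x,x')\le\sqrt\ell\,\big(121\,\mathrm{OPT}_m(b)+\theta U+2\ell\Gamma_m/\theta+2\zeta\big).\tag{7}$$

The function $d=(\sigma^2-\sigma_A^2)^{1/2}$ is a pseudometric, and $\sigma\le\sigma_A+d$. By the Cauchy–Schwarz inequality, $\sum_yp(y)d(z,y)\le\sqrt{2U\Gamma_m}$. By the minimality of $z$,
$$U\le\sum_{y,y'}p(y)p(y')\sigma(y,y')\le2\sum_yp(y)\sigma_A(\hat x,y)+2\sqrt{2U\Gamma_m}.$$
The last term is at most $U/4+8\Gamma_m$. Taking expectations and using (7) with $\theta=1/(8\sqrt\ell)$ gives
$$U\le C\sqrt\ell\,\big(\mathrm{OPT}_m(b)+\zeta\big)+C\ell^2\Gamma_m.\tag{8}$$

**Step 2: one evaluation against $m$.** This is a standard approximate supermodularity estimate (cf. [4]). The posterior variance formula gives
$$\sigma^2(v)-\sigma_A^2(v)\le\sigma_n^{-2}\sum_{x\in A}\mathrm{Cov}(f(v),f(x))^2\le\kappa\sum_{x\in A}\big(\sigma^2(v)-\sigma_{\{x\}}^2(v)\big).$$
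Hence $\sigma-\sigma_A\le2\kappa\sum_{x\in A}(\sigma-\sigma_{\{x\}})$, so $\Gamma_m\le2\kappa m\Gamma_1$.

**Step 3: recursion.** Posterior probabilities are martingales, and reoptimizing $z$ can only decrease $U$. One step of (3) therefore decreases $U$ by at least $\Gamma_1$ in conditional expectation. Let $u_t$ be the expectation of $U$ after $t$ evaluations, and let $u_*=C\sqrt\ell(\mathrm{OPT}_m+\zeta)$. By (8), Step 2 and (1),
$$u_{t+1}-u_*\le\Big(1-\frac1{C\kappa m\ell^2}\Big)(u_t-u_*).$$
Since $u_0\le2$, we get $u_t\le u_*+2e^{-\ell}$ for $t\ge C\kappa\ell^3m$.

Let $x^*$ maximize $f$. Under any belief,
$$\mathbb E\max f-\max\mu\le\mathbb E[(f-\mu)(z,x^*)]\le\sqrt\ell\,U+\zeta.$$
This proves the first claim.

Put $L=\lceil C\kappa\ell^3\rceil$. After $t$ evaluations, the expected regret is at most $C\ell\,\mathrm{OPT}_{\lfloor t/L\rfloor}+\epsilon$. For $t<L$ this follows from Lemma 3.2 and (1). Summing over $t<T$ proves the second claim. ∎

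## E Proof of Lemma 4.1

**Upper bound on $\Phi$.** Let $y$ minimize $f$ on $S$, and let $y'$ maximize $f$ on $S^c$. Then $f(y)\le f_{(k)}$ and $f(y')\ge f_{(k+1)}$. Put $v_x=(x,y')$ if $x\in S$, and $v_x=(y,x)$ otherwise. For any $x,x'$, the pairs
$$v_x,\qquad(y,y'),\qquad v_{x'}\tag{9}$$
lie in $\partial S$, connect $x$ to $x'$, and each satisfy $f(v)\ge-\Delta_f(x)-\Delta_f(x')$. One of them has $\sigma(v)\ge\sigma(x,x')/3$. Hence $\Phi\le\rho$, and Lemma 3.1 gives the bound on $\mathbb E\Phi$.

**Upper bound on the risk.** We use the Maurey–Pisier rotation [17]. Let $\xi,\xi'$ be independent with law $\mathcal N(0,\Sigma)$, let $M=27\ell$, and set
$$f_i=\mu+\xi\cos\frac{i\pi}{2M}+\xi'\sin\frac{i\pi}{2M},\qquad0\le i\le M.$$
Each $f_i$ has law $b$, and $f_0$ and $f_M$ are independent. Let $S^i$ be a top-$k$ set of $f_i$, with ties broken in a fixed order. Suppose that $f_0$ and $f_M$ are regular. Then, for all $v$,
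$$|f_{i+1}(v)-f_i(v)|\le\frac{\pi\sqrt{2\ell}}{2M}\,\sigma(v)\le\frac{c\sigma(v)}{12}.$$

Take $v=(x,x')\in(S^i\setminus S^{i+1})\times(S^{i+1}\setminus S^i)$. Since $f_i(v)\le0\le f_{i+1}(v)$, both $\Delta_{f_i}(x)$ and $\Delta_{f_i}(x')$ are at most $-f_i(v)\le c\sigma(v)/12$. Thus $\Phi(f_i,\sigma)\ge c\sigma(v)/6$, and
$$f_M(v)\le Mc\sigma(v)/12\le M\,\Phi(f_i,\sigma)/2.$$
Applying (6) with the zero pseudometric at each step gives $r(S^0,f_M)\le\frac M2\sum_{i<M}\Phi(f_i,\sigma)$.

When regularity fails, use $r(S^0,f_M)\le2\|f_M-f_0\|_\infty$. Because $S^0$ is independent of $f_M$,
$$\mathcal R(b)\le\mathbb E\,r(S^0,f_M)\le\tfrac12M^2\,\mathbb E\Phi+\zeta.\qquad∎$$

## F Proof of Lemma 4.2

Put $u=\ell^5a$. Let $\mathcal E$ be the event that $f$ is regular for $b_0$ and $\omega(S_0,f,\sigma_0)\le u$. Lemma 3.1 gives $\mathbb E_0\omega\le121\sqrt\ell\,a$. By Markov's inequality, $\mathcal E$ fails with probability at most $\ell^{-4}$.

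On $\mathcal E$, let $(x,x')$ attain $\Phi(f,\sigma)>0$, and put $\Delta=\Delta_f(x)+\Delta_f(x')<c\sigma_0(x,x')/3$. Form the pairs (9) for $S=S_0$. The one with the largest $\sigma_0$ satisfies $f(v)\ge-\Delta>-c\sigma_0(v)$, so it is contested. Therefore all three pairs have $\sigma_0(v)\le u$, and $\Delta\le cu$.

By regularity and the choice of $S_0$, all three have $-2\sqrt\ell\,u\le\mu_0(v)\le0$. Write $d_0(v)=\mathbb E_0|f(v)|$, viewed as a fixed pseudometric on $\mathcal X$. By (5), all three pairs have $d_0(v)\le3\sqrt\ell\,u$.

The pair $(z,y')$ lies in $\partial S_0$, and $\mu_0(z,y')\ge\mu_0(y,y')$ by the choice of $z$. The identity $|Y|=2Y_+-Y$ then gives $d_0(z,y')\le2a+2\sqrt\ell\,u$. By the triangle inequality,
$$d_0(z,x),\ d_0(z,x')\le2a+8\sqrt\ell\,u\le w,$$
so $x,x'\in W$. Finally, (5) and regularity give
$$|\tau_f-f(z)|\le\Delta+|f(z,x)|\le u+w+2\sqrt\ell\,w\le\ell^{10}h.\qquad∎$$

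## G Proof of Lemma 4.3

All expectations are conditional on the start of the epoch.

**Step 1: some batch has a small gain.** By (5), $\sigma_0(z,x)\le2w$ on $W$. Suppose that $\sigma',\sigma''\le\sigma_0$ and $\sigma'\le\sigma''+\eta\sigma_0$. Evaluating each maximum at its maximizer for $\sigma'$ gives
$$\Psi(f,\sigma')-\Psi(f,\sigma'')\le\eta Q,\qquad Q\triangleq c\,\omega(S_0,f,\sigma_0)+2cw|\mathcal G|,\qquad\mathbb E_0Q\le\ell^{16}a.\tag{10}$$
For a belief $b$ with pseudometric $\sigma$, define its best gain by
$$\Gamma(b)\triangleq\max_{|A|=m}\mathbb E_b[\Psi(f,\sigma)-\Psi(f,\sigma_A)].$$
The expected gains of the batches telescope. By (10) with $\eta=1$, their sum is at most $\ell^{16}a$. Hence some $j<\ell^{48}$ satisfies
$$\mathbb E\,\Gamma(b_j)\le C\ell^{-32}a.\tag{11}$$
The rest of the proof uses the batches only through (11).

Write $b=b_j$, with pseudometric $\sigma$. For the analysis, run an optimal $m$-step strategy from $b$, with history $H$, design $A$ and prediction $\hat S$. Apply Lemma 3.3 with $\theta=\ell^{-19}$, and put
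$$G=\rho(S_0,f',\sigma)-\rho(S_0,f',\sigma_A),\qquad G_s=\psi_s(f',\sigma)-\psi_s(f',\sigma_A).$$
These variables are nonnegative. Since $f'$ is independent of $A$ given $b$,
$$\mathbb E_b\Big[G+\sum_sG_s\Big]\le\Gamma(b).$$

**Step 2: near ties at typical levels.** Let $(x,x')$ attain $\psi_s(f',\sigma_A)$. Then
$$(\sigma-\sigma_A)(z,x)+(\sigma-\sigma_A)(z,x')\le\ell^9G_s.$$
Inserting this pair in $\psi_s(f,\sigma_A)$ shows that, when (2) holds,
$$\psi_s(f',\sigma)-\psi_s(f,\sigma_A)\le G_s+4\theta w+2\ell^{29}G_s.$$
In all cases, the left side is at most $G_s+4\|f-f'\|_\infty$. Now use $\mathbb E_b\psi_s(f',\sigma)=\mathbb E_b\psi_s(f,\sigma)$ and sum over $s$:
$$\mathbb E_b\sum_s\big(\psi_s(f,\sigma)-\psi_s(f,\sigma_A)\big)\le3\ell^{29}\Gamma(b)+13h.\tag{12}$$
Thus the adaptive design also gains little on the true function.

Suppose that $\mathcal E$ holds and $\Phi(f,\sigma)>0$. For the level $s$ given by Lemma 4.2,
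$$\Phi(f,\sigma)\le\psi_s(f,\sigma)-g_f+2h,\qquad\psi_s(f,\sigma_A)-g_f\le\Phi(f,\sigma_A)+6h,$$
where we used $\ell^{-9}w=h$. All summands in (12) are nonnegative. Lemma 4.1, applied to the final posterior, therefore gives
$$\mathbb E_b[\Phi(f,\sigma);\mathcal E]\le C\big(\mathrm{OPT}_m(b)+\ell^{29}\Gamma(b)+h\big).\tag{13}$$

**Step 3: rare large errors.** Call $b$ *calm* if $\mathbb E_b\,r(S_0,f)\le4a$. By (4) and Markov's inequality, this has probability at least $3/4$.

Fix a calm $b$, so that $\mathrm{OPT}_m(b)\le4a$. Let $\mathcal T$ be the event that $\mathbb E_b[r(S_0,f)+r(\hat S,f)\mid H]\le16a$. It has probability at least $1/2$ and is independent of $f'$.

A pair $v\in(S_0\setminus\hat S)\times(\hat S\setminus S_0)$ lies in $\partial S_0$, and its reversal lies in $\partial\hat S$. On $\mathcal T$, it therefore has $\mathbb E_b[|f(v)|\mid H]\le16a$. If $f$ is also regular for the final posterior, (5) gives $f(v)+c\sigma_A(v)\le\ell a$. Then (6) yields
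$$\rho(S_0,f,\sigma_A)\le\rho(\hat S,f,\sigma_A)+\ell a.\tag{14}$$

If $\rho(S_0,f',\sigma_A)>0$, its maximizing pair $v$ has $c(\sigma-\sigma_A)(v)\le G$ and $\sigma(v)\le\omega(S_0,f',\sigma)$. When (2) holds, it follows that
$$\rho(S_0,f',\sigma)\le\rho(S_0,f,\sigma_A)+3\ell^{29}G+\theta\,\omega(S_0,f',\sigma).\tag{15}$$
If $\rho(S_0,f',\sigma_A)=0$, the left side equals $G$, so (15) still holds.

Combine (14) and (15) to bound $(\rho(S_0,f',\sigma)-\ell a)_+$ on $\mathcal T$, and take expectations. Calmness gives $\mu(v)\le4a$ on $\partial S_0$, so this variable has second moment at most $C\ell$ and the exceptional events contribute at most $\zeta$. By Lemma 3.1 and the independence of $\mathcal T$ and $f'$,
$$\mathbb E_b\big(\rho(S_0,f,\sigma)-\ell a\big)_+\le C\big(\mathrm{OPT}_m(b)+\ell^{29}\Gamma(b)+h\big).\tag{16}$$

**Step 4: conclusion.** Since $\Phi\le\rho$,
$$\Phi(f,\sigma)\le\Phi(f,\sigma)\mathbb 1_{\mathcal E}+\ell a\,\mathbb 1_{\mathcal E^c}+\big(\rho(S_0,f,\sigma)-\ell a\big)_+ .$$
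The middle term has expectation at most $h$ by Lemma 4.2. Using (13), (16), (11) and (1), we obtain
$$\mathbb E[\Phi(f,\sigma);\ b_j\text{ calm}]\le C(\mathrm{OPT}_m(b_0)+h).$$
Lemma 4.1 then gives
$$\mathbb E[\mathcal R(b_j);\ b_j\text{ calm}]\le C\ell^2\mathrm{OPT}_m(b_0)+Ca/\ell .$$
By (4), Lemma 3.2 and $\mathcal R(b_0)\ge\epsilon$, we have $a\le4\mathcal R(b_0)$. For large $C_1$ and $C_0$, the right side is therefore at most $\mathcal R(b_0)/16$. Hence $\mathcal R(b_j)>\mathcal R(b_0)/2$ has probability at most $1/4+1/8$. ∎

## H Proof of Theorem 4.4

The risk may grow on the event that it fails to halve, so we use a concave potential. Let $\varphi(y)=y\log(e\ell/y)$ on $[0,\ell]$, with $\varphi(0)=0$. It is concave and increasing, and $y\le\varphi(y)\le\ell$. By (1) and Jensen's inequality, $\varphi(\mathcal R(b))$ is a supermartingale as data are collected.

For $y_0>0$,
$$\varphi(y)=\varphi(y_0)+\varphi'(y_0)(y-y_0)-y_0\,\chi(y/y_0),\qquad\chi(q)\triangleq q\log q-q+1.$$
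Here $\chi\ge0$ everywhere, and $\chi\ge0.15$ on $[0,1/2]$. Take $y_0=\mathcal R(b_0)$ and $y=\mathcal R(b_j)$. By (1) and Lemma 4.3, an epoch satisfying the hypothesis of that lemma decreases the expected potential by at least $\mathcal R(b_0)/11$. No other epoch increases it.

Let $u_i$ and $\phi_i$ be the expected risk and the expected potential after $i$ epochs, and put $u_*=C_1\ell^2\mathrm{OPT}_m+\epsilon$. Using (1) again,
$$\phi_{i+1}\le\phi_i-(u_i-u_*)/14.\tag{17}$$

Suppose that $u_{\ell^2}>2u_*$. Then $u_i>2u_*$ for all $i\le\ell^2$, because $u_i$ is nonincreasing. Jensen's inequality gives $\phi_i\le\varphi(u_i)\le\ell u_i$, so $\phi_{i+1}\le(1-1/(28\ell))\phi_i$. Thus
$$u_{\ell^2}\le\phi_{\ell^2}\le\ell e^{-\ell/28}\le\epsilon,$$
a contradiction. Hence $u_{\ell^2}\le2u_*$. Lemma 3.2 gives the bound for the prediction. ∎

## I Proof of Theorem 4.5

**Relaxation.** For weights $\lambda\ge0$ with $\sum_x\lambda_x=m$, let
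$$q_x=\Sigma^{1/2}e_x/\sigma_n,\qquad B_\lambda=I+\sum_x\lambda_xq_xq_x^\top,\qquad\Sigma_\lambda=\Sigma^{1/2}B_\lambda^{-1}\Sigma^{1/2},$$
where $e_x$ is a coordinate vector. Integer weights give the designs of size $m$. For $v=(x,x')$ with $\sigma(v)>0$,
$$\sigma_\lambda(v)^{-2}=\min\{y^\top B_\lambda y:\ y^\top\Sigma^{1/2}(e_{x'}-e_x)=1\}$$
is concave in $\lambda$. Hence $\sigma_\lambda(v)$ is convex in $\lambda$, and so is $\Psi(f,\sigma_\lambda)$. Differentiation gives $|\partial\sigma_\lambda(v)/\partial\lambda_x|\le\kappa$.

The gain $\Psi(f,\sigma)-\Psi(f,\sigma_\lambda)$ lies in $[0,8\ell^{10}]$ and has a polynomial Lipschitz constant in $\lambda$. By Hoeffding's inequality on a net of the simplex, polynomially many posterior samples approximate its expectation uniformly. Convex optimization of the sample average then finds, in polynomial time, weights $\lambda$ whose gain is at least $\Gamma(b)-\ell^{-32}a$, except with probability $\zeta$.

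**Rounding.** Let the batch $A$ consist of $N=m\lceil\kappa\ell^{98}\rceil$ independent draws $x_i$ from $\lambda/m$. The matrices
$$X_i=N^{-1}B_\lambda^{-1/2}(I+mq_{x_i}q_{x_i}^\top)B_\lambda^{-1/2}$$
satisfy $0\preceq X_i\preceq\ell^{-98}I$ and $\sum_i\mathbb EX_i=I$.

The matrix Chernoff bound [20] states that for independent $n\times n$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i=I$, the event $\sum_iX_i\succeq(1-\eta)I$ fails with probability at most $ne^{-\eta^2/(2R)}$. Take $\eta=\ell^{-48}$. Since $N\ge m$, except with probability $\zeta$,
$$I+\sum_iq_{x_i}q_{x_i}^\top\succeq(1-\eta)B_\lambda,\qquad\text{and hence}\qquad\sigma_A\le\sigma_\lambda+\eta\sigma_0.$$
By (10), rounding loses at most $\ell^{-32}a$ of expected gain. The two failure events lose at most $16\ell^{10}\zeta\le\ell^{-32}a$. Thus (11) still holds, and so does Lemma 4.3.

**The scale.** Estimate $\bar r$ from $C\ell/\epsilon^2$ posterior samples and add $\epsilon$. By Chebyshev's inequality, the result satisfies (4) with probability at least $0.99$. A failure cannot increase the expected potential, and $0.99/11>1/14$, so (17) still holds. We therefore obtain the guarantee of Theorem 4.4 in polynomial time with $Lm$ evaluations, where $L=\ell^{50}\lceil\kappa\ell^{98}\rceil$.

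**Doubling.** In phase $i=0,1,\dots$, run this procedure from the current belief with $m=2^i$. Always predict $S_\mu$, and stop at the horizon.

By Lemma 3.2 and (1), each prediction in phase $0$ has expected regret at most $2\,\mathrm{OPT}_0$. Each prediction in phase $i+1$ has expected regret at most $C\ell^2\mathrm{OPT}_{2^i}+4\epsilon$. Phase $i+1$ has length $L2^{i+1}$ and occurs only if $2^i<T$. Since
$$2^{i-1}\mathrm{OPT}_{2^i}\le\sum_{2^{i-1}<m\le2^i}\mathrm{OPT}_m,$$
summing over the phases gives $\mathbb ER_T\le CL\ell^2R_T^*+4T\epsilon$. ∎

## J Proof of Proposition 5.1

Let $Z\sim\mathcal N(0,1)$, $\delta=(8T)^{-1/2}$ and $f=(\delta Z,\,-\delta Z,\,Z-D)$. Choose $D\ge1+2\sqrt{\beta_T}$ so large that $\mathbb E(Z-D)_+\le\delta/T$. Let $\bar Z_t$ and $s_t^2$ be the posterior mean and variance of $Z$ after $t$ evaluations.

Consider the strategy that always evaluates input 3 and predicts input 1 or 2 according to the sign of $\bar Z_t$. After $t$ evaluations, its expected regret is at most
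$$\delta\sqrt{2/\pi}\,\Big(1-\sqrt{t/(t+1)}\Big)+\delta/T\le\delta/(t+1)+\delta/T.$$
Hence $R_T^*\le\delta(2+\log T)$.

MP uses the bounds $\mu(x)\pm\sqrt{\beta\,\Sigma_{xx}}$. While it has evaluated only inputs 1 and 2, we have $s_t^2\ge8/9$. Suppose also that $|\bar Z_t|<1/2$. Then MP predicts input 1 or 2, and the pair formed by these two inputs has regret bound $2\delta(\sqrt{\beta_{t+1}}\,s_t-|\bar Z_t|)>0$. The pair containing input 3 has regret bound $0$. So MP again evaluates input 1 or 2.

Stop the martingale $\bar Z_t$ at the horizon or when $|\bar Z_t|$ first reaches $1/2$. Its second moment is then at most $1/9$. By Chebyshev's inequality, $|\bar Z_t|<1/2$ holds throughout with probability at least $5/9$.

At each step before the martingale is stopped, the posterior expected regret is at least $2\delta\,\mathbb E(\sqrt{8/9}\,Z'-1/2)_+$, where $Z'$ is standard normal. Thus $\mathbb ER_T\ge\delta T/C$, which proves the claim. ∎
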